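# On the optimal convergence rate of global optimization algorithms for twice continuously differentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The global minimum of a twice continuously differentiable function on the $d$-dimensional unit cube is to be approximated from exact function values. An algorithm that combines a rectangular partition with a local search is analyzed in terms of a modulus of continuity $\omega$ of the Hessian, which the algorithm does not know. Suppose that the global minimizers are interior points, that the function grows at least quadratically away from them, and that $\omega$ tends to zero regularly and more slowly than every power. If the partition receives a vanishing share of the evaluations, then error $\epsilon$ is reached with at most $(r+1+o(1))J_\omega(\epsilon)$ values. Here $r$ is the largest rank of the Hessian at a global minimizer, and $J_\omega(\epsilon)=o(\log(1/\epsilon))$ is an explicit integral. If we assume only that the Hessian has corank $k\ge1$ at some interior global minimizer, and the partition receives a fixed positive share, then the error after $N$ evaluations is $O(N^{-2/k}\omega(N^{-1/k}))$. The constant $r+1$ and the latter order are shown to be optimal, even among randomized algorithms.

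**Keywords** Global optimization · Convergence rate · Rectangular partition · Information complexity · Non-isolated minimizers · Lower bounds

## 1 Introduction

Many methods for multimodal minimization refine a partition of the feasible region, guided by a Lipschitz or a statistical model of the objective function [1, 2]. Convergence of such a method is usually easy to prove. It is harder to find its rate, and to decide whether another method could be faster. This paper addresses both questions for functions with two continuous derivatives.

Let $A=[0,1]^d$, $d\ge2$, and $f\in C^2(A)$. Write $f^*$ for the minimum of $f$ and $S$ for the set of global minimizers. An algorithm has access only to exact values of $f$. Let $\Delta_N$ be the smallest of the first $N$ values minus $f^*$, and let $N(\epsilon)=\inf\{N:\Delta_N\le\epsilon\}$. We keep $f$ fixed and let $\epsilon\downarrow0$.

Our starting point is the theorem of Calvin, Gimbutienė, Phillips and Žilinskas [3], which followed univariate and bivariate results in [4, 5]. They assume that $S$ is a single interior point at which the Hessian is positive definite, and obtain
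$$\Delta_N\le c_1(f,d)\exp\big(-c_2(f,d)\sqrt N\big)$$
for large $N$. Thus $N(\epsilon)=O(\log^2(1/\epsilon))$, with a constant that grows at least exponentially in $d$.

Faster rates are known for that class. Munos [6] obtains $\exp(-cN)$ when the smoothness is known. Bartlett, Gabillon and Valko [7] obtain $\exp(-cN/\log N)$ when it is not. If the Hessian has corank $k\ge1$ at the minimizers, the bounds of [6, 7] give $N^{-2/k}$ up to logarithmic factors. A partition can also be combined with a local search [8, 9], and the discrete Newton method is superlinearly convergent at a nondegenerate minimizer [10]. We therefore do not regard superlinear convergence in itself as new. Our aim is to determine the best possible rate, and to do so without assuming uniqueness or nondegeneracy.

Let $\omega$ be a modulus of continuity of $D^2f$, and put
$$J_\omega(\epsilon)=\int_{\sqrt\epsilon}^1\frac{dh}{h\,\max\{1,\log(1/\omega(h))\}}.$$
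Suppose that $S$ lies in the interior of $A$, that $f$ grows at least quadratically away from $S$, and that $\omega$ is *slow* in the sense of Sect. 2. The set $S$ may be infinite, and the Hessian of every $C^2$ function has a slow modulus. We show that
$$N(\epsilon)\le(r+1+o(1))\,J_\omega(\epsilon)$$
is attainable, where $r$ is the largest rank of $D^2f$ on $S$, and that no algorithm attains a smaller constant on this class. Under the hypotheses of [3], the optimal constant is $d+1$ in every dimension.

Without the growth condition, it is the corank that matters. If it equals $k\ge1$ at some interior global minimizer, the optimal order of the error is $N^{-2/k}\omega(N^{-1/k})$. For a Lipschitz Hessian this is $N^{-3/k}$.

Both rates come from one algorithm, which is not told $\omega$, $r$ or $k$. Its only parameter is the share of evaluations given to the partition. A vanishing share gives the exact constant. A fixed share $\theta\in\,]0,1[$ gives the optimal order in the degenerate case and multiplies the constant by $1/(1-\theta)$.

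Several ingredients are borrowed. Keeping a prescribed number of the best cells at each depth is the idea of [7], and local polynomial models are used for noisy global optimization in [11]. Reusing a difference Hessian goes back to Shamanskii [12] and Brent [13]; see also [14]. Newton steps of truncated rank are studied by Zeng [15]. The geometry of quadratic growth is due to Rebjock and Boumal [16], who prove superlinear convergence to non-isolated minimizers for methods that use derivatives. The additional difficulty here is to select the rank and the frequency of Hessian updates at negligible cost when $\omega$ is unknown.

Concerning lower bounds, the optimal order of univariate root finding was determined in [17]. The recent bounds for exact function values in [18, 19] concern the worst case over nonsmooth convex functions at a prescribed accuracy. Hiding a bump from the algorithm is a standard worst-case argument [20]. Combining infinitely many hard instances into one function is a known route to asymptotic bounds [21, 22]. We use both devices.

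Our results do not remove the curse of dimension. The time at which the asymptotic rates take effect depends on $f$, and it includes the time needed to find a neighborhood of $S$.

## 2 The algorithm

The algorithm interleaves the evaluations of a partition search and a local search according to a fixed schedule. Let $G(N)$ be the number of the first $N$ evaluations that belong to the partition search. We require
$$G(N)\to\infty,\qquad G(N)/N\to\theta\in[0,1[.$$
Examples are $G(N)=\lfloor\theta N\rfloor$ for $\theta>0$ and $G(N)=\lfloor N/\log(N+2)\rfloor$ for $\theta=0$. Ties are broken by any fixed rule. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c_d$ for positive constants that depend only on $d$.

**The partition search.** A dyadic cube is a set $R=a+[0,s]^d\subset A$, where $s$ is a power of $1/2$ and $a\in s\mathbb Z^d$. Let $Q_R$ be the polynomial of degree at most two that interpolates $f$ at the points
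$$a+\tfrac s2\beta,\qquad \beta\in\{0,1,2\}^d,\quad \beta_1+\dots+\beta_d\le2.$$
The *score* of $R$ is obtained by evaluating $f$ at a minimizer of $Q_R$ over $R$.

For an integer $b\ge0$ define the widths
$$w_l=\Big\lfloor\max_{1\le k\le d}2^{\,b-|kl-b|/2}\Big\rfloor,\qquad l=0,1,\dots\tag{1}$$
The *sweep* $(R,b)$ starts with generation $0$, which consists of $R$ alone. It scores all cubes of generation $l$ and keeps the $w_l$ with the lowest scores, or all of them if there are fewer. Their dyadic children form generation $l+1$. The sweep stops at an empty generation. Since $\sum_l w_l\le 7d\,2^b$, it makes at most $c_d2^b$ evaluations.

List all dyadic cubes as $R_1=A,R_2,\dots$. Stage $m=1,2,\dots$ consists of the sweeps $(R_i,m-i)$ for $1\le i\le m$. The first $m$ stages use at most $c_d2^m$ evaluations. Every dyadic cube is eventually scored, so $\Delta_N\to0$ for every continuous $f$.

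**The local search.** A value requested outside $A$ is taken at the nearest point of $A$. For a step $h>0$ and a unit vector $v$, put $\partial^h_vf(y)=(f(y+hv)-f(y))/h$. With $e_1,\dots,e_d$ the coordinate vectors, define
$$\nabla_hf(y)=\big(\partial^h_{e_i}f(y)\big)_i,\qquad B_h(y)=\big(\partial^h_{e_i}\partial^h_{e_j}f(y)\big)_{i,j},\qquad \tau(y)=-\log\big(|\nabla_hf(y)|+h\big).$$
The number $\tau(y)$ is an observable measure of the accuracy of $y$.

Let $T_1=q_1=1$. Iteration $n$, with $T=T_n$ and $q=q_n$, has the following steps.

1. Set $h=e^{-3T}/n$ and $\Gamma_1=\dots=\Gamma_d=+\infty$. Let the *current point* $y$ be the best point evaluated so far by either search.

2. Perform the following *block* $q$ times.

   (i) Choose an index $j$ with the largest $\Gamma_j$. Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $B_h(y)$ and corresponding orthonormal eigenvectors $v_1,\dots,v_d$.

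   (ii) Set $z=y$. If $\lambda_j>0$, apply the update
   $$z\leftarrow z-\sum_{i=1}^j\lambda_i^{-1}\,\partial^h_{v_i}f(z)\,v_i\tag{2}$$
   $\lfloor q/(j+1)\rfloor$ times, evaluating $f$ at each new $z$.

   (iii) Let $y'=z$ if $f(z)<f(y)$ and $|z-y|\le e^{-T/2}$, and let $y'=y$ otherwise. Record the *gain* $\Gamma_j\leftarrow\tau(y')-\tau(y)$, and set $y\leftarrow y'$.

3. Set $T_{n+1}=\max\{1,\tau(y)\}$. Let $q'=q+1$ if $T_{n+1}<(1+1/q)T$, and let $q'=q$ otherwise. Set $q_{n+1}=\min\{q',\lfloor T_{n+1}\rfloor\}$.

An update (2) costs $j+1$ values, so iteration $n$ costs at most $q_n^2+c_dq_n$ values. Note also that $q_n\le T_n$.

The index $j$ is a guess at the rank of the Hessian. A threshold for discarding small eigenvalues would have to dominate the unknown error of $B_h$. For this reason the guesses compete through their observed gains.

**Function classes.** A *modulus* is a nondecreasing function $\omega:\,]0,\infty[\,\to\,]0,\infty[$ such that $\omega(0+)=0$ and $\omega(h)/h$ is nonincreasing. The class $C^{2,\omega}$ consists of the $f\in C^2(A)$ for which, with some $K=K(f)$,
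$$\|D^2f(x)-D^2f(y)\|\le K\omega(|x-y|),\qquad x\ne y.$$
Put
$$\psi(h)=h^2\omega(h),\qquad \phi(t)=\max\{1,-\log\omega(e^{-t})\},\qquad \Phi(t)=\int_0^t\frac{ds}{\phi(s)}.$$
Then $J_\omega(\epsilon)=\Phi(\frac12\log(1/\epsilon))$. The definitions give
$$a^2\psi(h)\le\psi(ah)\le a^3\psi(h)\quad(a\ge1),\qquad t/\phi(t)\le\Phi(t)=o(t).\tag{3}$$

We call $\omega$ *slow* if $\phi(t)/t$ is eventually nonincreasing and tends to zero. In that case $\Phi(t)/\log t\to\infty$.

We say that $f$ has *quadratic growth* if $S\subset\,]0,1[^d$ and, for some $\mu>0$,
$$f(x)-f^*\ge\mu\operatorname{dist}(x,S)^2,\qquad x\in A.\tag{4}$$
Every function covered by the theorem of [3] has this property.

**Theorem 1** *Let $\omega$ be a modulus and $f\in C^{2,\omega}$. The algorithm has the following properties.*

*(a) Suppose that $f$ has quadratic growth, and let $r=\max_{p\in S}\operatorname{rank}D^2f(p)$. If $\omega$ is slow, then*
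$$\limsup_{\epsilon\downarrow0}\frac{N(\epsilon)}{J_\omega(\epsilon)}\le\frac{r+1}{1-\theta}.$$
*If $\omega(h)=h^\alpha$ with $0<\alpha\le1$, then $N(\epsilon)=O(\log\log(1/\epsilon))$.*

*(b) Suppose that $f$ has an interior global minimizer $x^*$ with $\operatorname{rank}D^2f(x^*)\ge d-k$, where $1\le k\le d$. Then*
$$\Delta_N=O\big(\psi(G(N)^{-1/k})\big).$$
*If $x^*$ is isolated in $S$, then $O$ may be replaced by $o$.*

*(c) With no assumption on $S$, we have $\Delta_N\le c_dK\psi(G(N)^{-1/d})$ whenever $G(N)\ge c_d$.*

In the lower bounds, an algorithm is any rule that selects each point of $A$ as a Borel function of the earlier values and of a random seed independent of $f$. It may depend on $\omega$, $r$ and $k$.

**Theorem 2** *Let $\omega$ be a modulus.*

*(a) For $1\le r\le d$ there is a random $f\in C^{2,\omega}$, with quadratic growth and with Hessian of rank $r$ on $S$, such that every algorithm satisfies*
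$$\liminf_{\epsilon\downarrow0}\frac{N(\epsilon)}{J_\omega(\epsilon)}\ge r+1\quad\text{almost surely.}$$
*For $r=d$, the global minimizer of $f$ is unique.*

*(b) Let $1\le k\le d$ and let $\eta_N\to0$ be positive. There is a random $f\in C^{2,\omega}$ with a unique global minimizer, which is interior and has Hessian of rank $d-k$, such that for every algorithm, almost surely,*
$$\Delta_N\ge\eta_N\,\psi(N^{-1/k})\quad\text{for infinitely many }N.$$

By Fubini's theorem, each algorithm obeys these lower bounds almost surely on some fixed function of the stated class. The two theorems also settle what can be said when no modulus is prescribed.

**Corollary 1** *For every $f\in C^2(A)$ with quadratic growth and every $c>0$, the algorithm above satisfies $\Delta_N\le e^{-cN}$ for all large $N$. Conversely, take any algorithm and any positive function $\beta(\epsilon)=o(\log(1/\epsilon))$. There is an $f\in C^2(A)$ with a unique, interior, nondegenerate global minimizer such that, almost surely, $N(\epsilon)\ge\beta(\epsilon)$ for all small $\epsilon$.*

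Only function evaluations are counted, and the cost of minimizing $Q_R$ is ignored. For Hölder moduli the two theorems agree on the order $\log\log(1/\epsilon)$, but we make no claim about the constant.

## 3 Interpolation error bounds

Let $f\in C^{2,\omega}$ and $L=\max_A\|D^2f\|$.

**Lemma 1** *There is a constant $\kappa$, depending only on $d$, such that every dyadic cube $R$ of side $s$ satisfies*
$$\min_Rf\le\operatorname{score}(R)\le\min_Rf+\kappa K\psi(s).\tag{5}$$
*If the ball of radius $2h$ about $y$ lies in $A$ and $|v|=1$, then*
$$|\partial^h_vf(y)-v\cdot\nabla f(y)|\le Lh/2,\qquad\|B_h(y)-D^2f(y)\|\le dK\omega(2h).\tag{6}$$

*Proof* The quadratic Taylor polynomial at a vertex differs from $f$ on $R$ by at most $\frac12d^{3/2}K\psi(s)$. The interpolation points are unisolvent for quadratics. By scaling, the norm of the interpolation operator in the supremum norm depends only on $d$. Hence $\max_R|f-Q_R|\le c_dK\psi(s)$, which gives (5).

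The first bound in (6) is Taylor's formula. For the second, the $(i,j)$ entry of $B_h(y)$ is the mean of $\partial_i\partial_jf(y+uhe_i+u'he_j)$ over $(u,u')\in[0,1]^2$. □

The next two lemmas are proved in Appendix A. The first collects consequences of (4) that follow from [16]; we include a short direct proof.

**Lemma 2** *Let $f\in C^2(A)$ have quadratic growth.*

*(i) For $p\in S$, every nonzero eigenvalue of $D^2f(p)$ is at least $2\mu$. There is $\varrho>0$ such that the Hessians at any two points of $S$ within distance $\varrho$ have the same rank.*

*(ii) If $p$ is a point of $S$ nearest to $y\in\mathbb R^d$, then $y-p$ lies in the range of $D^2f(p)$.*

*(iii) The rank of $D^2f$ is positive on $S$.*

*(iv) In a neighborhood of $S$, the quantities $\operatorname{dist}(y,S)$, $|\nabla f(y)|$ and $\delta(y)\equiv\sqrt{f(y)-f^*}$ are within constant factors of one another.*

**Lemma 3** *If $\sigma(t)\to\infty$ as $t\to\infty$, there is a slow modulus with $\phi(t)\le\sigma(t)$ for all large $t$. Every $f\in C^2(A)$ belongs to $C^{2,\omega}$ for some slow $\omega$.*

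## 4 Proof of Theorem 1

We first describe the plan. Lemma 4 says that a sweep follows a minimizer as long as its widths are at least the numbers of nearly optimal cubes, and Lemma 5 bounds those numbers. These two lemmas give parts (b) and (c). For part (a), Lemma 6 shows that $\tau$ measures the true error. Lemma 7 bounds the gain of a block that uses the correct rank, and Lemma 8 shows that few blocks do worse. The five lemmas are proved in Appendix B.

The letter $C$ denotes constants that may depend on $f$, $\omega$ and $d$, but not on the iteration.

For a dyadic cube $R$ of side $s_0$, let $\nu_l$ be the number of its dyadic subcubes of side $s=s_02^{-l}$ on which $\min f\le f^*+\kappa K\psi(s)$.

**Lemma 4** *If $R$ contains a global minimizer and $\nu_l\le w_l$ for $0\le l<l_1$, then the sweep $(R,b)$ finds a value at most $f^*+\kappa K\psi(s_02^{-l_1})$.*

**Lemma 5** *Under the hypothesis of Theorem 1(b), there is a dyadic cube $R\ni x^*$ with $\nu_l=O(2^{kl})$. If $x^*$ is isolated in $S$, the cube can be chosen so that $\nu_l=o(2^{kl})$.*

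In the next three lemmas $f$ has quadratic growth.

**Lemma 6** *We have $T_n\to\infty$. For all large $n$, every current point $y$ of iteration $n$ satisfies*
$$\big|\tau(y)+\log(\delta(y)+h)\big|\le C,\qquad \delta(y)\le Ce^{-T_n},\tag{7}$$
*and the error at the end of the iteration is at most $Ce^{-2T_{n+1}}$. Moreover, the Hessian has the same rank $r_n\in\{1,\dots,r\}$ at all points of $S$ nearest to current points of that iteration.*

**Lemma 7** *For all large $n$, a block of iteration $n$ with $j=r_n$ satisfies*
$$\tau(y')\ge\min\Big\{\tau(y)+\Big\lfloor\frac{q_n}{r+1}\Big\rfloor\big(\phi(T_n)-C\big),\ 3T_n\Big\}-C.$$

**Lemma 8** *For all large $n$ with $q_n>d$,*
$$T_{n+1}\ge\min\{2T_n,\ T_n+D_n\},\qquad D_n\equiv\frac{(q_n-d)^2}{r+1}\big(\phi(T_n)-C\big)>0.\tag{8}$$

*Proof of part (a).* The sequence $q_n$ is eventually nondecreasing. Indeed, for large $n$ we have $T_{n+1}\ge q_n$. This follows from $T_{n+1}\to\infty$ if $q_n\le d$, and from (8) and $T_n\ge q_n$ otherwise. There are therefore two cases.

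Suppose first that $q_n$ is eventually equal to a constant $q$. Since $T_n\to\infty$, step 3 shows that $T_{n+1}\ge(1+1/q)T_n$ for all large $n$. The iterations have bounded cost, so Lemma 6 gives $N(\epsilon)=O(\log\log(1/\epsilon))$. For slow $\omega$ this is $o(J_\omega(\epsilon))$, and both claims hold.

Suppose next that $q_n\to\infty$. Then $T_n$ is eventually increasing. Put $\Theta_n=T_n/\phi(T_n)$. If $n$ is large and $q_{n+1}=q_n+1$, then $T_{n+1}<(1+1/q_n)T_n$. By (8) we get $D_n<T_n/q_n$, and hence
$$q_{n+1}^3\le C\Theta_n.$$
For $\omega(h)=h^\alpha$ the sequence $\Theta_n$ is bounded, so this case does not occur. For slow $\omega$ it is eventually nondecreasing. Applying the last inequality at the most recent increase of $q$, we obtain
$$q_n^3\le C\Theta_n\quad\text{for all large }n.\tag{9}$$

It follows that $D_n=O(T_n/q_n)=o(T_n)$, so $T_{n+1}\ge T_n+D_n$. Slowness also gives $\phi(T_n+D_n)\le(1+D_n/T_n)\phi(T_n)$. Therefore
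$$\Phi(T_{n+1})-\Phi(T_n)\ge\frac{D_n}{\phi(T_n+D_n)}\ge(1-o(1))\frac{q_n^2}{r+1}.$$
Iteration $n$ costs at most $(1+o(1))q_n^2$ values. Summing, the iterations before the $n$th cost at most $(r+1+o(1))\Phi(T_n)$. By (9) and (3), the $n$th costs $O(\Theta_n^{2/3})=o(\Phi(T_n))$.

Let $t=\frac12\log(1/\epsilon)$. By Lemma 6 there is a constant $C_0$ such that, for large $n$, the error after iteration $n$ is at most $\epsilon$ if $T_{n+1}\ge t+C_0$. For small $\epsilon$, choose $n$ with $T_n<t+C_0\le T_{n+1}$; this $n$ tends to infinity as $\epsilon\downarrow0$. By the end of iteration $n$ the local search has used at most
$$(r+1+o(1))\Phi(t+C_0)=(r+1+o(1))J_\omega(\epsilon)$$
values. Since $N-G(N)\sim(1-\theta)N$, part (a) follows.

*Proof of part (b).* Take $R=R_i$ from Lemma 5. When $G=G(N)$ is large, a sweep $(R,b)$ with $2^b\ge G/C$ has been completed. Choose $a\ge0$ such that $\nu_l\le2^{a+kl}$ for all $l$. If $kl\le b-2a$, then
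$$2^{\,b-|kl-b|/2}=2^{kl}\,2^{(b-kl)/2}\ge\nu_l.\tag{10}$$
Since $\nu_l$ is an integer, $w_l\ge\nu_l$. Lemma 4 thus applies with $2^{-l_1}\le2^{(2a-b)/k}\le CG^{-1/k}$, and (3) gives the $O$ bound.

Suppose that $\nu_l=o(2^{kl})$, and fix $M>0$. For $kl\le b+M$, the left side of (10) is at least $2^{kl-3M/2}$. This exceeds $\nu_l$ for all $l\ge l_0(M)$. The remaining $l$ are covered by (10) once $b$ is large. Lemma 4 now applies with $2^{-l_1}\le C2^{-M/k}G^{-1/k}$, where $C$ does not depend on $M$. For large $M$, (3) gives
$$\limsup_{N\to\infty}\frac{\Delta_N}{\psi(G(N)^{-1/k})}\le C2^{-2M/k}.$$
Let $M\to\infty$.

*Proof of part (c).* Repeat the first half of the preceding argument with $R=A$, $k=d$ and $a=0$. This is allowed because $\nu_l\le2^{dl}$. All constants other than $K$ then depend only on $d$. □

## 5 Proof of Theorem 2

Both constructions perturb a function on nested balls. In part (a), each ball hides an affine function with $r+1$ coefficients, and $r$ values of it rarely suffice to locate the next ball. In part (b), the next ball must be found by blind search. The two lemmas below are proved in Appendix C.

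Work in $\mathbb R^m$, where $m=r$ or $m=k$. Fix a smooth function $\chi:\mathbb R^m\to[0,1]$ with $\chi(w)=1$ for $|w|\le1/2$ and $\chi(w)=0$ for $|w|\ge1$. Let $U_j$, $j\ge0$, be open balls with centers $p_j$ and radii $\rho_j$. Let $U_j'$ be the concentric open balls of half the radius.

**Lemma 9** *Suppose that $U_{j+1}\subset U_j'$ for all $j$, and let $\ell_j(w)=\xi_j+\zeta_j\cdot w$ with $|(\xi_j,\zeta_j)|\le1$. Then*
$$u(z)=\sum_{j\ge0}\psi(\rho_j)\,(\chi\ell_j)\Big(\frac{z-p_j}{\rho_j}\Big)\tag{11}$$
*converges uniformly together with its derivatives up to order two. With $C$ depending only on $\chi$,*
$$\|D^2u\|\le C\omega(\rho_0),\qquad\|D^2u(z)-D^2u(z')\|\le C\omega(|z-z'|).$$

**Lemma 10** *Let $(\xi,\zeta)$ be uniformly distributed in the unit ball of $\mathbb R\times\mathbb R^r$. Let $\hat\zeta$ be computed by a Borel rule from at most $r$ values $\xi+\zeta\cdot w$, at adaptively chosen points with $|w|\le1$. Then $\mathbf P\{|\hat\zeta-\zeta|<\gamma\}\le C\gamma$ for all $\gamma>0$, where $C$ depends only on $r$.*

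Our random functions will not depend on the algorithm. By conditioning on the seed, we may therefore assume that the algorithm is deterministic. We translate $A$ to $[-\frac12,\frac12]^d$.

*Proof of part (a).* Let $(\xi_j,\zeta_j)$, $j\ge0$, be independent and uniform in the unit ball of $\mathbb R^{r+1}$. Take $p_0=0$ and $\rho_0\le1/32$ with $\omega(\rho_0)\le1/8$. Define
$$\omega_j=\omega(\rho_j),\qquad\gamma_j=\frac1{\log(1/\omega_j)},\qquad p_{j+1}=p_j-\rho_j\omega_j\zeta_j,\qquad\rho_{j+1}=\gamma_j\omega_j\rho_j.$$
The radii are deterministic, $\rho_{j+1}\le\rho_j/16$, and $U_{j+1}\subset U_j'$. Put $g(z)=\frac12|z|^2+u(z)$. By Lemma 9 we may take $\rho_0$ so small that all eigenvalues of $D^2g$ are at least $1/2$.

Let $g_j$ be obtained from $g$ by keeping only the terms $0,\dots,j$ of (11). On $U_j'$,
$$\nabla g_j(z)=z+\sum_{i\le j}\rho_i\omega_i\zeta_i=z-p_{j+1}.$$
The point $z^*=\lim p_j$ lies in every $U_j'$. Hence $\nabla g(z^*)=0$, and
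$$g(z)-g(z^*)\ge\tfrac14|z-z^*|^2.\tag{12}$$

Set $f=g\circ\pi$. Here $\pi$ is the identity if $r=d$, and otherwise
$$\pi(x)=\big(x_1,\dots,x_{r-1},\ x_r^2+\dots+x_d^2-\tfrac1{16}\big).$$
The chain rule shows that $f\in C^{2,\omega}$, because $h\le C\omega(h)$ for bounded $h$. If $r=d$, the remaining properties of $f$ are immediate.

If $r<d$, then $S=\pi^{-1}(z^*)$ is a sphere of dimension $d-r$ in the interior of $A$, with squared radius between $1/32$ and $3/32$. Factoring the last coordinate of $\pi(x)-z^*$ as a difference of squares gives $|\pi(x)-z^*|^2\ge\operatorname{dist}(x,S)^2/32$. So (4) follows from (12). On $S$ we have $D^2f=D\pi^TD^2g\,D\pi$, which has rank $r$.

An algorithm for $f$ produces a sequence of evaluations of $g$. Let $N_j$ be the index of the first one in $U_j$, with $N_j=\infty$ if there is none. Define
$$E_j=\{N_j<\infty,\ N_{j+1}\le N_j+r\}.$$
Let $\mathcal F_j$ be generated by the $(\xi_i,\zeta_i)$ with $i\le j$. The ball $U_{j+1}$ is $\mathcal F_j$-measurable, and $g=g_j$ outside it. The runs on $g$ and $g_j$ therefore select the same points up to and including index $N_{j+1}$. In particular $E_j\in\mathcal F_j$, and $N_j$ is $\mathcal F_{j-1}$-measurable.

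Condition on $\mathcal F_{j-1}$, assume $N_j<\infty$, and consider the run on $g_j$. An evaluation outside $U_j$ reveals nothing about $\ell_j$. An evaluation inside reveals at most one value $\ell_j(w)$ with $|w|<1$. Thus each point $z$ with index in $\{N_j,\dots,N_j+r\}$ is computed from at most $r$ such values. It lies in $U_{j+1}$ exactly when
$$\Big|\frac{p_j-z}{\rho_j\omega_j}-\zeta_j\Big|<\gamma_j.$$
By Lemma 10,
$$\mathbf P(E_j\mid\mathcal F_{j-1})\le C(r+1)\gamma_j\to0.$$
The strong law for bounded martingale differences now shows that, almost surely, only $o(j)$ of the events $E_0,\dots,E_{j-1}$ occur. Since the $N_j$ are nondecreasing,
$$N_j\ge(r+1-o(1))\,j\quad\text{almost surely.}\tag{13}$$

It remains to relate $j$ to $\epsilon$. With $t_j=\log(1/\rho_j)$ we have $t_{j+1}-t_j=\phi(t_j)+\log\phi(t_j)$. Since $\phi$ is nondecreasing and unbounded, $\Phi(t_{j+1})-\Phi(t_j)\le1+o(1)$. Hence $\Phi(t_j)\le(1+o(1))j$.

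Outside $U_j$, inequality (12) gives $g-g(z^*)\ge\rho_j^2/16>\rho_{j+1}^2$. So for $\rho_{j+2}^2<\epsilon\le\rho_{j+1}^2$,
$$N(\epsilon)\ge N_j,\qquad J_\omega(\epsilon)\le\Phi(t_{j+2})\le(1+o(1))j.$$
Together with (13), this proves part (a).

*Proof of part (b).* Work in $\mathbb R^k$ with $p_0=0$, $\rho_0=1/4$ and $\ell_j\equiv-1$. Given $\rho_j$, put $a_j=\rho_j2^{-j/k}/(4\sqrt k)$. Choose an integer $N_j$, larger than its predecessors, with $\eta_{N_j}\le a_j^3$, and set $\rho_{j+1}=a_jN_j^{-1/k}$.

By subdividing the cube inscribed in $U_j'$, we can place $2^jN_j$ disjoint open balls of radius $\rho_{j+1}$ in $U_j'$. Let $U_{j+1}$ be one of them, chosen uniformly at random. Define
$$f(x)=u(x_1,\dots,x_k)+x_{k+1}^2+\dots+x_d^2.$$
The balls have a single common point $z^*$. There each term of (11) attains its minimum and has zero Hessian. Outside $U_{j+1}$ we have $u\ge u(z^*)+\psi(\rho_{j+1})$. Thus $(z^*,0)$ is the unique global minimizer of $f$, and the Hessian there has rank $d-k$. By Lemma 9, $f\in C^{2,\omega}$.

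Condition on $U_0,\dots,U_j$, and run the algorithm with (11) truncated after term $j$. The projections of its first $N_j$ points lie in at most $N_j$ of the candidate balls. With probability at least $1-2^{-j}$, the ball $U_{j+1}$ is not among these. In that case the run on $f$ has the same first $N_j$ points, and (3) gives
$$\Delta_{N_j}\ge\psi(\rho_{j+1})\ge a_j^3\,\psi(N_j^{-1/k})\ge\eta_{N_j}\psi(N_j^{-1/k}).$$
The Borel–Cantelli lemma completes the proof. □

*Proof of Corollary 1.* Lemma 3, Theorem 1(a) and (3) give $N(\epsilon)=o(\log(1/\epsilon))$. Taking $\epsilon=e^{-cN}$ yields the first statement.

For the second, apply Lemma 3 with $\sigma(t)=t/\beta(e^{-2t})$. By (3), the resulting modulus has $J_\omega(\epsilon)\ge\beta(\epsilon)$ for small $\epsilon$. Now use Theorem 2(a) with $r=d$. □

## 6 Examples

We have not carried out numerical experiments. The examples below evaluate the bounds in closed form.

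For functions with quadratic growth and rank $r$, Table 1 gives the optimal asymptotic number of evaluations for two families of slow moduli. These numbers are attained with $\theta=0$. Under the hypotheses of [3] we have $r=d$, and they replace the bound of order $\log^2(1/\epsilon)$ given there.

**Table 1** Optimal number of evaluations, up to a factor $1+o(1)$

| $\omega(h)$ for small $h$ | Number of evaluations |
|---|---|
| $(\log(1/h))^{-a}$, $a>0$ | $\dfrac{r+1}{2a}\,\dfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ |
| $\exp(-(\log(1/h))^a)$, $0<a<1$ | $\dfrac{r+1}{1-a}\big(\tfrac12\log(1/\epsilon)\big)^{1-a}$ |

Next let $f(x)=(|x-x_0|^2-1/16)^2$, where $x_0$ is the center of $A$. The minimizers fill a sphere, which meets on the order of $2^{l(d-1)}$ cubes of side $2^{-l}$. The bounds of [6, 7], which count such cubes, are then polynomial in $1/\epsilon$. Theorem 1(a) gives $N(\epsilon)=O(\log\log(1/\epsilon))$. For any function in $C^{2,\omega}$ with the same minimizers and quadratic growth we have $r=1$. So for slow $\omega$, at most $(2+o(1))J_\omega(\epsilon)$ evaluations are needed in every dimension.

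## Appendix A

Here we prove the two remaining lemmas of Sect. 3.

*Proof of Lemma 2* Let $p\in S$ and $H=D^2f(p)$, which is positive semidefinite.

(i) Let $Hv=\lambda v$ with $\lambda>0$ and $|v|=1$. For small $s>0$, let $p_s$ be a point of $S$ nearest to $p+sv$. Then $|p_s-p|\le2s$ and $0=\nabla f(p_s)=H(p_s-p)+o(s)$, so $v\cdot(p_s-p)=o(s)$. Hence
$$\operatorname{dist}(p+sv,S)\ge v\cdot(p+sv-p_s)=s-o(s).$$
Since $f(p+sv)-f^*=\lambda s^2/2+o(s^2)$, (4) gives $\lambda\ge2\mu$. The statement about ranks follows from this gap in the spectrum and the uniform continuity of $D^2f$.

(ii) If $Hv=0$, then $f(p+sv)-f^*=o(s^2)$ as $s\to0$. By (4) there are points $p_s=p+sv+o(s)$ in $S$. The inequality $|y-p_s|^2\ge|y-p|^2$, for both signs of $s$, gives $(y-p)\cdot v=0$. So $y-p$ is orthogonal to the kernel of $H$.

(iii) The set $S_0$ of points of $S$ with zero Hessian is compact. If $y$ is within $\varrho/2$ of $S_0$, then a nearest point $p\in S$ belongs to $S_0$ by (i), and $y=p$ by (ii). Thus $S_0$ is also open in $\mathbb R^d$, so it is empty.

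(iv) Let $p$ be a point of $S$ nearest to $y$. Then $\mu|y-p|^2\le\delta(y)^2\le L|y-p|^2/2$ and $|\nabla f(y)|\le L|y-p|$. By (i) and (ii), $|\nabla f(y)|\ge(2\mu-o(1))|y-p|$, uniformly as $|y-p|\to0$. □

*Proof of Lemma 3* Choose $t_0=0$, $t_1\ge1$ and $t_{j+1}\ge2t_j$ such that $\sigma\ge j+1$ on $[t_j,\infty[$ for $j\ge1$. Let $\tilde\phi$ be the piecewise linear function with $\tilde\phi(t_j)=j$, extended by zero for $t\le0$.

Its slopes on $[0,\infty[$ are at most $1$, are nonincreasing, and tend to zero. Hence $\omega(h)=\exp(-\tilde\phi(\log(1/h)))$ is a slow modulus, and $\phi=\tilde\phi\le\sigma$ on $[t_1,\infty[$.

For the last statement, take $\sigma(t)=-\log(\omega_f(e^{-t})+e^{-t})$, where $\omega_f(h)=\max_{|x-y|\le h}\|D^2f(x)-D^2f(y)\|$. Then $\omega_f\le\omega$ near zero, and so $\omega_f\le K\omega$ for some $K$. □

## Appendix B

Here we prove the lemmas of Sect. 4.

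*Proof of Lemma 4* Fix nested dyadic cubes $R=R^0\supset R^1\supset\cdots$ that contain the minimizer, with $R^l$ of side $s_02^{-l}$. Suppose that $R^l$ belongs to generation $l<l_1$. By (5), every cube of that generation whose score does not exceed that of $R^l$ is counted in $\nu_l$. This includes $R^l$ itself. Since $\nu_l\le w_l$, the cube $R^l$ is kept. By induction $R^{l_1}$ is scored, and (5) gives the claim. □

*Proof of Lemma 5* By continuity of $D^2f$, there are a subspace $V$ of dimension $d-k$, a number $\lambda>0$, and a dyadic cube $R\ni x^*$ in the interior of $A$, such that
$$v^TD^2f(x)v\ge\lambda|v|^2,\qquad x\in R,\ v\in V.$$
If $x^*$ is isolated, take $R$ to contain no other point of $S$.

For small $s=s_02^{-l}$ we have $\kappa K\psi(s)\le s^2$. A cube counted in $\nu_l$ therefore contains a point $x$ with $f(x)\le f^*+s^2$. Moving a distance $s$ from $x$ against the gradient keeps us in $A$, so
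$$0\le s^2-s|\nabla f(x)|+Ls^2/2.$$
Thus $|\nabla f(x)|\le Cs$, and the whole cube lies in $Z_s=\{x\in R:f(x)\le f^*+Cs^2\}$.

If $x,x'\in Z_s$ and $x-x'\in V$, then
$$f^*\le f\Big(\frac{x+x'}2\Big)\le f^*+Cs^2-\frac\lambda8|x-x'|^2.$$
So every section of $Z_s$ parallel to $V$ has diameter at most $Cs$. Integrating over $V^\perp$ gives
$$\nu_l\,s^d\le\operatorname{vol}Z_s\le Cs^{d-k}(\operatorname{diam}Z_s)^k.$$
The diameter is bounded, and it tends to zero if $R\cap S=\{x^*\}$. □

*Proof of Lemma 6* An iteration starts at the best point, and the value at the current point never increases during the iteration. Since $\Delta_N\to0$, the current points approach $S$ as $n\to\infty$. In particular they eventually stay away from the boundary of $A$. Also $h\le1/n$.

By (6), the quantities $|\nabla_hf(y)|+h$ and $|\nabla f(y)|+h$ are within constant factors of each other. Lemma 2(iv) then gives the first bound in (7).

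Apply that bound to the last current point of iteration $n$. It shows that $T_{n+1}\to\infty$ and that $\delta\le Ce^{-T_{n+1}}$ at this point. This proves the error bound. It also proves the second bound in (7) for iteration $n+1$, whose current points are no worse.

Any two current points of iteration $n$ are within $q_ne^{-T_n/2}\le T_ne^{-T_n/2}$ of each other, and this tends to zero. The statement about ranks follows from Lemma 2(i) and (iii). □

*Proof of Lemma 7* Write $T=T_n$, $q=q_n$, $\rho=e^{-T}$ and $B=B_h(y)$, and let
$$P=\sum_{i\le j}\lambda_i^{-1}v_iv_i^T.$$
By (7) and (4), $\operatorname{dist}(y,S)\le C\rho$. Fix $\Lambda\ge1$, to be specified below. Constants that depend on $\Lambda$ are written $C_\Lambda$.

Let $|z-y|\le\Lambda\rho$, let $p$ be a point of $S$ nearest to $z$, and put $H=D^2f(p)$. Then $|p-y|\le C_\Lambda\rho$. For large $n$, Lemma 2(i) shows that $H$ has rank $j$, and (6) gives
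$$\|B-H\|\le C_\Lambda\omega(\rho).$$
By Weyl's inequality, $\lambda_j\ge\mu$ and $|\lambda_i|\le C_\Lambda\omega(\rho)$ for $i>j$. So the updates are performed, and $\|P\|\le1/\mu$. Since $B-PB^2=\sum_{i>j}\lambda_iv_iv_i^T$, we also have
$$\|H-PH^2\|\le C_\Lambda\omega(\rho).\tag{14}$$

By Lemma 2(i) and (ii), $z-p=Hw$ for some $w$ with $|w|\le|z-p|/(2\mu)$. Furthermore,
$$|\nabla f(z)-H(z-p)|\le C_\Lambda\omega(\rho)|z-p|.$$
By (6), the result $z^+$ of the update (2) differs from $z-P\nabla f(z)$ by at most $Ch$. Since $(I-PH)(z-p)=(H-PH^2)w$, (14) yields
$$\operatorname{dist}(z^+,S)\le C_\Lambda\omega(\rho)\operatorname{dist}(z,S)+Ch,\qquad|z^+-z|\le C(\operatorname{dist}(z,S)+h).$$

For large $n$ we have $C_\Lambda\omega(\rho)\le1/2$. Let $z_0=y,z_1,\dots$ be the points of the block. As long as the preceding points lie within $\Lambda\rho$ of $y$,
$$\operatorname{dist}(z_i,S)\le\big(C_\Lambda\omega(\rho)\big)^i\operatorname{dist}(y,S)+2Ch.\tag{15}$$
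Summing the step lengths gives $|z_i-y|\le C(\rho+qh)\le C'\rho$, because $qh\le Te^{-3T}$. The constant $C'$ does not depend on $\Lambda$. Taking $\Lambda=\max\{1,C'\}$, we conclude by induction that (15) holds throughout the block.

The last point $z$ satisfies $|z-y|\le\Lambda\rho\le e^{-T/2}$, so $\delta(y')\le\delta(z)$. The number of updates is at least $m=\lfloor q/(r+1)\rfloor$. From (15) and Lemma 2(iv),
$$\delta(y')+h\le C\max\big\{(C\omega(\rho))^m(\delta(y)+h),\ h\big\}.$$
Take logarithms and use (7), $-\log\omega(\rho)=\phi(T)$ and $-\log h\ge3T$. □

*Proof of Lemma 8* Write $T=T_n$ and $q=q_n$, and assume that $T_{n+1}<2T$. Since $\delta$ does not increase during the iteration, (7) shows that
$$\tau(\tilde y)\ge\tau(y)-C$$
whenever the current point $\tilde y$ comes after $y$. Consequently every gain is at least $-C$, and every current point has $\tau\le2T+C$.

For large $n$ the minimum in Lemma 7 therefore cannot be $3T$. Every block with $j=r_n$ then has gain at least
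$$\Gamma\equiv m(\phi(T)-C)-C>0,\qquad m=\lfloor q/(r+1)\rfloor\ge1.$$
Thus $\Gamma_{r_n}\ge\Gamma$ throughout the iteration. An index that once produces a gain smaller than $\Gamma$ is never chosen again in this iteration. So fewer than $d$ blocks have gain smaller than $\Gamma$.

By (7), the first current point has $\tau\ge T-C$. Adding up the gains gives
$$T_{n+1}\ge T+(q-d)\Gamma-C\ge T+(q-d)\,m\,(\phi(T)-C'').$$
Finally, $m\ge(q-r)/(r+1)\ge(q-d)/(r+1)$, which proves (8). □

## Appendix C

Here we prove the lemmas of Sect. 5.

*Proof of Lemma 9* Since $\rho_j\le2^{-j}\rho_0$, the series and the series of gradients converge uniformly. The Hessian of term $j$ vanishes outside the shell $U_j\setminus U_j'$, and its norm is at most $C\omega(\rho_j)$. The shells are disjoint and $\omega(\rho_j)\to0$. Hence the series of Hessians converges uniformly, and its norm is at most $C\omega(\rho_0)$.

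The third derivatives of term $j$ are at most $C\omega(\rho_j)/\rho_j$. Between $z$ and $z'$ its Hessian therefore changes by at most
$$C\omega(\rho_j)\min\{1,|z-z'|/\rho_j\}\le C\omega(|z-z'|),$$
by the two monotonicity properties of a modulus. At most two terms have a nonzero Hessian at $z$ or $z'$. □

*Proof of Lemma 10* The uniform density on the ball is bounded by a constant times the standard normal density. It therefore suffices to prove the bound when $(\xi,\zeta)$ is standard normal.

Let $W$ be the orthogonal complement of the vectors $(1,w)$ that were used. Given the observations, the projection of $(\xi,\zeta)$ on $W^\perp$ is known, and its projection on $W$ is standard normal. This follows by induction on the observations, since each new vector is determined by the earlier ones.

The space $W$ contains a unit vector $(\xi',\zeta')$ with $|\zeta'|\ge1/\sqrt2$. This is clear if nothing was observed. Otherwise $\dim W\ge1$, and every vector of $W$ satisfies $|\xi'|=|\zeta'\cdot w|\le|\zeta'|$ for an observed point $w$.

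Condition also on the component of $(\xi,\zeta)$ orthogonal to this unit vector. The remaining coordinate is standard normal, and the event $|\hat\zeta-\zeta|<\gamma$ confines it to an interval of length at most $2\sqrt2\,\gamma$. □
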